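# Lag-Two Noise Injection for Nearly Optimal Convergence to Flat Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with anticorrelated perturbations $\xi_{n+1}-\xi_n$ (Anti-PGD) drifts along a valley of minima towards a smaller Hessian trace. We ask how fast injected noise can do this, and which temporal correlation is fastest. For smooth least-squares losses in $d$ dimensions, we count the steps needed to reach a minimum where the slope of the trace along the valley is at most $\epsilon$. In high dimension, every noise that is independent of the loss and has bounded partial sums needs $\Omega(d\epsilon^{-3}/\log d)$ steps in the worst case. Anti-PGD needs $\Omega(d\epsilon^{-4})$ steps, even with scheduled step sizes and variances. Changing its perturbation to $\xi_{n+1}-\xi_{n-1}$ gives $O(d\epsilon^{-3})$ steps on valleys of bounded curvature. Anticorrelation at lag two is therefore optimal up to a logarithm, while anticorrelation at lag one is not.

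## 1 Introduction

The minima of an overparametrized model form valleys, and their flat parts have long been associated with good generalization (Hochreiter & Schmidhuber, 1997). Gradient descent stops where it meets such a valley. Noise can keep it moving.

Orvieto et al. (2022) showed that the temporal correlation of this noise matters. In their *widening valley*, independent perturbations lead to sharper minima in high dimension, whereas the anticorrelated perturbations of Anti-PGD lead to flatter ones. Their analysis does not say how long this takes. The valley theorem concerns infinite time. Their general theorem bounds the squared gradient of a regularized loss up to an error $O(\sigma^3)$, but this quantity is already $O(\sigma^4)$ at every minimum. Anti-PGD is also only one correlation pattern among many. We therefore ask: *how many steps does injected noise need to find a flat minimum, and which noise needs the fewest?*

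**Contribution.** We answer this question up to a logarithmic factor, for high-dimensional valleys of bounded curvature. First, we identify the only stationary correlation pattern whose fluctuations around a quadratic minimum do not depend on the curvature. It is anticorrelation at lag two. Second, we prove that this noise finds an $\epsilon$-flat minimum in $O(d\epsilon^{-3})$ steps, with one gradient per step and a step size independent of $\epsilon$. Third, we introduce a corrugated version of the widening valley and prove a nearly matching lower bound. It needs no assumption of Gaussianity, stationarity or isotropy. A second corrugation shows that Anti-PGD loses a factor $1/\epsilon$.

### 1.1 Related Work

**Drift along minima.** Blanc et al. (2020) and Li et al. (2022) described the motion of noisy gradient methods along a manifold of minima. Shalova et al. (2024) proved that Anti-PGD follows the constrained gradient flow of the Hessian trace as its step size and variance vanish. For label noise, Damian et al. (2021) gave finite-time guarantees and showed that a finite step size changes the regularizer. The same effect drives our lower bound for Anti-PGD.

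**Rates for finding flat minima.** The closest work is Ahn et al. (2024), whose notion of an approximately flat minimum we adapt. Their random perturbation method reaches slope $\sqrt{\epsilon}$ in $O(\epsilon^{-3})$ steps, that is, slope $\epsilon$ in $O(\epsilon^{-6})$ steps. They allow losses other than least squares and normalize the trace by $d$. We improve the exponent from 6 to 4 on our whole class, and to the optimal 3 in high dimension. Zhang et al. (2025) treat zeroth-order methods on convex losses under a different criterion. We know of no earlier lower bound for this problem.

**Correlated noise.** Lucchi et al. (2022) interpolate between independent and anticorrelated perturbations with fractional noise, and study exploration. Koloskova et al. (2023) analyze the optimization error under linearly correlated noise. Anand et al. (2026) report that stronger anticorrelation gives better minima in particle systems. These works do not address the time needed to reduce sharpness.

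**Techniques.** Hiding a hard instance by a random rotation is standard (see Carmon et al., 2020). So is removing a fast variable by a Poisson equation (Benveniste et al., 1990). Our noise filter has a counterpart in molecular dynamics, discussed in §2.3.

## 2 Finding Flat Minima by Lag-Two Noise

**Problem setting.** Let $f:\mathbb R^d\to\mathbb R^M$ be the vector of residuals on $M$ data points, with Jacobian $J$. Put
$$L(w)=\tfrac12\|f(w)\|^2,\qquad \Gamma=\{f=0\},\qquad S(w)=\|J(w)\|_F^2 .$$
On $\Gamma$ we have $S=\operatorname{Tr}\nabla^2L$. Norms without a subscript are Euclidean or operator norms.

**Assumption 2.1.** The map $f$ is $C^4$, and there are $\beta,\mu>0$ and $\kappa\ge1$ such that:

1. $\|J\|\le1$ and $\|\nabla^jf\|\le\beta$ for $j=2,3,4$;
2. $JJ^\top\succeq\mu I$ wherever $\|f\|\le\mu$;
3. $\|\nabla^2f_i\|_F\le\kappa$ on $\Gamma$, for all $i$.

The parameter $\kappa$ controls the curvature of the valley floor. Item 1 already gives $\|\nabla^2f_i\|_F\le\beta\sqrt d$. If $\Gamma$ is an affine subspace, then $\nabla^2f_i$ has rank at most $2M$ on $\Gamma$, so $\kappa$ does not grow with $d$.

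Write $\nabla_\Gamma S$ for the projection of $\nabla S$ onto the tangent space of $\Gamma$.

**Definition 2.2.** A point $w$ is *$\epsilon$-flat* if
$$\operatorname{err}(w):=\min_{w^*\in\Gamma}\max\big\{\|w-w^*\|,\ \|\nabla_\Gamma S(w^*)\|\big\}\le\epsilon .$$

**Noise injection.** Consider $w_{n+1}=w_n-\eta_n\nabla L(w_n)+\varepsilon_n$ with step sizes $\eta_n\in[0,1]$. Any perturbations can be written as $\varepsilon_n=\zeta_{n+1}-\zeta_n$, where $\zeta_n$ is the accumulated noise. The method then reads
$$z_{n+1}=z_n-\eta_n\nabla L(w_n),\qquad w_n=z_n+\zeta_n. \tag{1}$$
We start at a minimum $z_0\in\Gamma$. The noise is *oblivious* if the law of $(\zeta_n)$ does not depend on the loss. It may depend on $d$, $\epsilon$ and the constants in Assumption 2.1.

A run *succeeds within $N$ steps* if $\|\zeta_n\|\le1$ for all $n\le N$ and some $z_n$ or $w_n$ with $n\le N$ is $\epsilon$-flat. The bound on $\zeta_n$ is anticorrelation in a weak sense: the perturbations do not pile up. It plays the role of the bound on $d\sigma^2$ in the valley theorem of Orvieto et al. (2022).

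Anti-PGD takes $\zeta_n=\xi_n$ with independent $\xi_n$. We define *lag-two noise* by $\zeta_n=\xi_n+\xi_{n-1}$, where $(\xi_n)_{n\ge-1}$ are i.i.d. $\mathcal N(0,\sigma^2I)$. At constant step size this gives
$$w_{n+1}=w_n-\eta\nabla L(w_n)+(\xi_{n+1}-\xi_{n-1}). \tag{2}$$

### 2.1 Regularization at a Finite Step Size

In a direction of curvature $\lambda$, the linearized method is $v_{n+1}=av_n+\varepsilon_n$ with $a=1-\eta\lambda$.

**Proposition 2.3 (Uniqueness of lag two).** *Let $(\varepsilon_n)$ be a centered stationary scalar sequence with autocovariances $c_l$. For $|a|<1$, the stationary variance of $v_n$ is*
$$V(a)=\frac{c_0+2\sum_{l\ge1}c_la^l}{1-a^2}.$$
*It is constant on an open interval of values of $a$ if and only if $c_2=-c_0/2$ and $c_l=0$ for all other $l\ge1$.*

The proof is in Appendix A. The following heuristic explains why it matters.

A direction of curvature $\lambda$ pushes the iterate along the valley by about $-\frac\eta2V\nabla\lambda$ per step. These pushes add up to the gradient of the trace when $V$ is constant. For Anti-PGD, $V=2\sigma^2/(2-\eta\lambda)$. It therefore descends $\operatorname{Tr}H+\frac\eta4\operatorname{Tr}H^2+\cdots$, where $H$ is the Hessian, and accuracy $\epsilon$ requires $\eta\lesssim\epsilon$.

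Both methods also see the landscape blurred at radius $\sigma\sqrt d$, which requires $d\sigma^2\lesssim\epsilon$. Reaching slope $\epsilon$ takes about $(\eta\sigma^2\epsilon^2)^{-1}$ steps. This suggests $d\epsilon^{-4}$ steps for Anti-PGD and $d\epsilon^{-3}$ for lag two.

### 2.2 Rate of Convergence

**Theorem 2.4 (Lag-two noise).** *Let Assumption 2.1 hold and fix $\eta\in(0,1]$. There are $c,C>0$, depending only on $M,\mu,\beta,\eta$, with the following property. For $\epsilon\in(0,1]$, run (2) with*
$$\sigma^2=c\min\{\epsilon/d,\ \epsilon^2/\kappa^2\}.$$
*Then for some*
$$N\le C\big(d\epsilon^{-3}+\kappa^2\epsilon^{-4}\big)$$
*that depends only on these parameters, the following holds with probability at least $0.9$: $\max_{n\le N}\|\zeta_n\|\le1$, and a uniformly chosen point among $z_0,\dots,z_{N-1}$ is $\epsilon$-flat.*

The proof is in Appendix B. The bound is always $O(d\epsilon^{-4})$, and it is $O(d\epsilon^{-3})$ when $d\ge\kappa^2/\epsilon$.

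### 2.3 Connection with Langevin Integrators

Leimkuhler & Matthews (2013) discretize Langevin dynamics using the average of two consecutive Gaussian variables. This removes the step-size error from the stationary variance in a quadratic potential. Lag-two noise applies their filter to the perturbations of Anti-PGD, since
$$\xi_{n+1}-\xi_{n-1}=(\xi_{n+1}-\xi_n)+(\xi_n-\xi_{n-1}).$$
In our setting the filter removes the step-size error from the regularizer.

## 3 Lower Bounds in Corrugated Valleys

The heuristic above does not exclude more elaborate strategies. For example, a method could use strong noise to excite the sharp directions, then switch the noise off and drift without blur. We now show that such strategies gain at most a logarithm.

### 3.1 The Corrugated Valley Landscape

Write $w=(x,y,v_1,v_2)\in\mathbb R\times\mathbb R^{d-3}\times\mathbb R^2$, and set
$$b=10^{-4},\qquad s(x)=\sin(x/10),\qquad \psi(y)=\frac{\|y\|^2}{1+\|y\|^2}.$$
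Let $\phi$ be smooth, with $\phi(v)=v$ on $[-2,2]$, $0\le\phi'\le1$ and $|\phi|\le3$. For $\iota\in\{0,1\}$, define
$$
\begin{aligned}
L_\iota&=\tfrac12h_1\,\phi(v_1)^2+\tfrac12h_2\,\phi(v_2)^2,\\
h_1&=\tfrac34+b\big[\iota s(x)+(2+s(x))\psi(y)-\tanh(4\epsilon x/b)\big],\\
h_2&=b\big[3-\iota s(x)\big].
\end{aligned} \tag{3}
$$
We start at $z_0=0$. The residuals are $f_i=\sqrt{h_i}\,\phi(v_i)$. For small $\epsilon$ they satisfy Assumption 2.1 with $M=2$, $\kappa=1$ and absolute constants $\mu_0,\beta_0$ (Lemma C.1).

In the variables $(y,v_1)$ this is a widening valley. Along its axis $y=0$, the trace decreases with slope of order $\epsilon$ over a length of order $1/\epsilon$. The term $s(x)\psi(y)$ adds ridges that vanish on the axis, but that oblivious noise cannot avoid seeing. When $\iota=1$, the two curvatures also oscillate against each other, leaving their sum unchanged.

### 3.2 Theoretical Analysis

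Below, $c,C,\epsilon_0$ are absolute constants, $\epsilon\le\epsilon_0$ and $d\ge1/\epsilon$.

**Theorem 3.1 (All oblivious noise).** *Let $N\le c\,d\epsilon^{-3}/\log d$. For every law of $(\zeta_n)$ there is an orthogonal matrix $Q$ such that (1), applied to $w\mapsto L_0(Qw)$, succeeds within $N$ steps with probability at most $6/d$. This holds even if the step sizes $\eta_n\in[0,1]$ are chosen with full knowledge of the loss and the noise.*

**Theorem 3.2 (Anti-PGD).** *Let $\zeta_n=\xi_n$ be independent, with i.i.d. centered Gaussian or symmetric Bernoulli coordinates of variance $\sigma_n^2\le1/d$. For all deterministic schedules $(\sigma_n)$ and $(\eta_n)\subset[0,1]$, the method (1) applied to $L_1$ succeeds within $N$ steps with probability at most $CN\epsilon^4/d$.*

Both proofs are in Appendix C. Combining them with Theorem 2.4 answers our question.

**Corollary 3.3 (Complexity of noise injection).** *Fix $M\ge2$, $\mu\le\mu_0$, $\beta\ge\beta_0$ and $\kappa\ge1$. Consider all losses with at most $M$ residuals that satisfy Assumption 2.1. Let $\epsilon\le\epsilon_0$ and $d\ge\kappa^2/\epsilon$. Let $N^*$ be the least $N$ such that some oblivious noise succeeds within $N$ steps with probability at least $1/2$, on every such loss and from every minimum. Then*
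$$\frac{d}{\epsilon^3\log d}\ \lesssim\ N^*\ \lesssim\ \frac d{\epsilon^3}.$$
*Lag-two noise attains the upper bound. Anti-PGD, as in Theorem 3.2, needs $\Omega(d\epsilon^{-4})$ steps.*

### 3.3 Relation to Adaptive Perturbations

Obliviousness is essential. On $L_0$, take $\eta=1$ and $\zeta_n=(-1)^ne_{v_1}$. Then $y$ stays zero, and consecutive values of $|v_1|$ sum to at least 2. Every two steps therefore advance $x$ by at least $\epsilon$, as long as the slope exceeds $\epsilon$. After $O(\epsilon^{-2})$ such steps and $O(\log(1/\epsilon))$ noiseless ones, the iterate is $\epsilon$-flat.

Knowing the sharp direction thus saves a factor of nearly $d/\epsilon$ on this landscape. Methods that build their perturbation from gradients, such as sharpness-aware minimization (Foret et al., 2021), are not subject to Theorem 3.1.

## 4 Conclusion and Future Work

In high-dimensional valleys of bounded curvature, oblivious noise with bounded partial sums needs about $d\epsilon^{-3}$ steps to find an $\epsilon$-flat minimum. Anti-PGD misses this rate because its regularizer depends on the step size. Moving the anticorrelation from lag one to lag two removes that dependence.

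Several questions remain. Our bounds differ by $\log d$, and we have not determined the optimal rate when $d<\kappa^2/\epsilon$. The lower bounds do not cover momentum or unbounded accumulated noise. Finally, our results concern the Hessian trace in the worst case. We have not tested whether lag-two noise improves test accuracy.

## A Proof of Proposition 2.3

The stationary solution is $v_n=\sum_{j\ge0}a^j\varepsilon_{n-1-j}$. Its variance is $\sum_{i,j\ge0}a^{i+j}c_{|i-j|}$, and grouping terms by $|i-j|$ gives the formula. Since $|c_l|\le c_0$, the numerator is analytic for $|a|<1$. It equals a multiple of $1-a^2$ on an interval exactly when the two power series agree. ∎

## B Proof of Theorem 2.4

**Plan.** The iterates stay near the zero set of a smoothed residual. We linearize the motion across this set and compute the mean motion along it. The latter is the gradient of the trace plus a term that telescopes.

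### B.1 Preliminaries

Constants depend only on $M,\mu,\beta,\eta$. Put
$$\delta=d\sigma^2+\kappa\sigma\ \ge\sigma,$$
and assume that $\delta$ is below a small constant. We write $\Delta X_n=X_{n+1}-X_n$.

In this appendix, $X=O(t)$ means $(\mathbb E\|X\|^p)^{1/p}\le C_pt$ for every finite $p\ge1$. Such bounds can be multiplied, by Hölder's inequality, and they survive conditional expectation.

For $\zeta\sim\mathcal N(0,2\sigma^2I)$ we have $\zeta=O(\sqrt\delta)$. We use two dimension-free Gaussian inequalities (see Pisier, 1986). For scalar $C^1$ functions $\varphi$ and $t>0$,
$$\|\varphi(\zeta)-\mathbb E\varphi(\zeta)\|_{L^p}\le C_p\sigma\|\nabla\varphi(\zeta)\|_{L^p},\qquad \mathbb P\big(\|\zeta\|\ge\mathbb E\|\zeta\|+t\big)\le e^{-t^2/(4\sigma^2)}. \tag{4}$$

**The smoothed valley.** Write $\bar\varphi=\mathbb E\varphi(\cdot+\zeta)$, and set
$$F=\bar f,\qquad \bar J=\nabla F,\qquad \bar\Gamma=\{F=0\},\qquad S_F=\|\bar J\|_F^2.$$
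The map $F$ inherits the bounds in item 1 of Assumption 2.1. Taylor's formula gives
$$\|\nabla^jF-\nabla^jf\|\le\beta\delta,\qquad j=0,1,2. \tag{5}$$
Hence $\bar J\bar J^\top\succeq\frac\mu2I$ on $\{\|F\|\le\mu/2\}$. In this set, the gradient flow of $\frac12\|F\|^2$ drives $F$ to zero and satisfies $\frac d{dt}\|F\|\le-\sqrt{\mu/2}\,\|\dot z\|$. It follows that
$$\operatorname{dist}(z,\bar\Gamma)\le C\|F(z)\|\quad\text{whenever }\|F(z)\|\le\mu/2. \tag{6}$$
The same argument for $f$ shows that every point of $\bar\Gamma$ is within $C\delta$ of $\Gamma$.

For $q\in\bar\Gamma$, let $P(q)=I-\bar J^\top(\bar J\bar J^\top)^{-1}\bar J$ be the tangent projection. Define
$$H(q)=\bar J^\top\bar J,\qquad A(q)=I-\eta H(q),\qquad g(q)=P(q)\nabla S_F(q).$$
All four maps are bounded and Lipschitz on $\bar\Gamma$. Expanding $F(q')-F(q)=0$ gives, for $q,q'\in\bar\Gamma$,
$$\|(I-P(q))(q'-q)\|\le C\|q'-q\|^2. \tag{7}$$

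**Localization.** Fix a small constant $\rho\le1$, and take $\delta$ small compared with $\rho^2$. We analyze the modified method that skips its update, setting $z_{n+1}=z_n$, whenever $\|\zeta_n\|>\rho$.

By (4), a given step is skipped with probability at most $e^{-c/\sigma^2}$. Any $O(1)$ variable restricted to this event is $O(\sigma^j)$ for every $j$. We absorb such terms into the errors below.

### B.2 Auxiliary Lemmata

Let $q_n$ be a measurably chosen nearest point of $\bar\Gamma$ to $z_n$, and put $\nu_n=z_n-q_n$. Then $P(q_n)\nu_n=0$.

Let $\mathcal F_n$ be generated by the $\xi_j$ with $j\le n-2$. The points $z_{n-1}$ and $q_{n-1}$ are $\mathcal F_n$-measurable, while $(\xi_{n-1},\xi_n)$ is independent of $\mathcal F_n$.

**Lemma B.1 (Size of the fluctuations).** *For all $n$, $\|\nu_n\|+\|\Delta z_n\|\le C\rho$. For $n\ge n_0:=\lceil C\log(1/\sigma)\rceil$, the variables $f(w_n)$, $\Delta z_n$ and $\nu_n$ are $O(\sigma)$.*

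*Proof.* Put $e_n=f(w_n)-F(z_n)$. Suppose that $\|F(z_n)\|\le8\rho/\mu$ and that step $n$ is not skipped. Then $\|e_n\|\le2\rho$ and $\|\Delta z_n\|\le\|f(w_n)\|\le C\rho$.

Integrating $\bar J$ along the step gives $F(z_{n+1})=F(z_n)-\eta G_nf(w_n)$. Here $\|G_n\|\le1$, and $G_n$ is within $C\rho$ of $\bar J\bar J^\top(z_n)$. For small $\rho$, therefore,
$$\|F(z_{n+1})\|\le(1-\eta\mu/4)\|F(z_n)\|+\eta\|e_n\|. \tag{8}$$
Since $\|F(z_0)\|\le\beta\delta$, induction gives $\|F(z_n)\|\le8\rho/\mu$ for all $n$. With (6), this proves the first claim.

By independence and (4), $f(z_n+\zeta_{n+1})-F(z_n)=O(\sigma)$. The map $z\mapsto f(z+\zeta)-F(z)$ is $\beta(\|\zeta\|+\delta)$-Lipschitz. Also $\|\Delta z_n\|\le\|F(z_n)\|+\|e_n\|$. Let $u_n$ and $t_n$ be the $L^p$ norms of $F(z_n)$ and $e_n$. These facts and (8) give
$$u_{n+1}\le(1-\eta\mu/4)u_n+t_n+C_p\sigma,\qquad t_{n+1}\le C\rho(u_n+t_n)+C_p\sigma,$$
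where $C$ does not depend on $p$. For small $\rho$,
$$u_{n+1}+2t_{n+1}\le(1-c)(u_n+2t_n)+C_p\sigma .$$
Thus $u_n+t_n\le C_p\sigma$ for $n\ge n_0$, and the second claim follows. ∎

From now on $n\ge n_0+3$.

**Lemma B.2 (Motion along the valley).** *With $q=q_{n-1}$,*
$$J(q+\zeta_n)-\bar J(q)=O(\delta),\qquad J(w_n)-\bar J(q)=O(\delta). \tag{9}$$
*Moreover, $P(q_n)\Delta z_n$ and $\Delta q_n$ are $O(\sigma\delta)$, and*
$$\Delta q_n=P(q_n)\Delta z_n+O(\sigma^2\delta). \tag{10}$$

*Proof.* Choose an $\mathcal F_n$-measurable $w^*\in\Gamma$ within $C\delta$ of $q$. Taylor's formula and (5) give
$$J(q+\zeta_n)-\bar J(q)=\nabla^2f(w^*)\zeta_n+O(\delta).$$
The first term on the right is conditionally Gaussian, and it is $O(\kappa\sigma)$ by item 3 of Assumption 2.1. Lemma B.1 shows that $z_n-q$ and $q_n-q$ are $O(\sigma)$. This proves (9). Since $P(q_n)\bar J(q_n)^\top=0$, it also gives
$$\|P(q_n)\Delta z_n\|\le\|J(w_n)-\bar J(q_n)\|\,\|f(w_n)\|=O(\sigma\delta).$$

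Next,
$$P(q_n)\Delta q_n=P(q_n)\Delta z_n-\big(P(q_n)-P(q_{n+1})\big)\nu_{n+1}.$$
Together with (7), this yields
$$\|\Delta q_n-P(q_n)\Delta z_n\|\le C\|\Delta q_n\|\big(\|\Delta q_n\|+\|\nu_{n+1}\|\big).$$
The last factor is at most $C\rho$. Hence $\|\Delta q_n\|\le2\|P(q_n)\Delta z_n\|=O(\sigma\delta)$. Substituting this bound gives (10). ∎

**Lemma B.3 (Linearization).** *Let $q=q_{n-1}$. Let $\varphi$ be either $f_i$ or $\partial_af_i$, where $a$ is an $\mathcal F_n$-measurable unit vector. Then*
$$\varphi(w_n)=\bar\varphi(q)+\langle\nabla\bar\varphi(q),w_n-q\rangle+R_\varphi+O(\sigma\delta).$$
*Given $\mathcal F_n$, the remainder $R_\varphi$ is orthogonal to all affine functions of $(\xi_{n-1},\xi_n)$. It is $O(\sigma)$ in both cases, and $O(\sigma\delta)$ when $\varphi=f_i$.*

*Proof.* Define
$$R_\varphi=\varphi(q+\zeta_n)-\bar\varphi(q)-\langle\nabla\bar\varphi(q),\zeta_n\rangle .$$
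Its gradient in $\zeta_n$ is $D=\nabla\varphi(q+\zeta_n)-\nabla\bar\varphi(q)$, which is bounded. Both $R_\varphi$ and $D$ have conditional mean zero. Gaussian integration by parts gives the orthogonality. The size bounds follow from (4), using (9) when $\varphi=f_i$.

Expanding $\varphi(w_n)$ around $q+\zeta_n$ leaves the error $\langle D,z_n-q\rangle+O(\sigma^2)$. We split $z_n-q$ into its tangent and normal parts at $q$.

The tangent part is $P(q)\Delta z_{n-1}=O(\sigma\delta)$. The normal part is $O(\sigma)$ and lies in an $\mathcal F_n$-measurable space of dimension $M$. By (4), each component of $D$ in that space is $O(\sigma)$. The total error is therefore $O(\sigma\delta+\sigma^2)=O(\sigma\delta)$. ∎

Define the $\mathcal F_n$-measurable quantities
$$m_n=A(q_{n-1})\nu_{n-1}-\eta H(q_{n-1})\xi_{n-2},\qquad B_n=m_nm_n^\top-\sigma^2\big(I-A(q_{n-1})^2\big).$$
Both are supported on the normal space at $q_{n-1}$.

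**Lemma B.4 (Motion across the valley).** *Let $q=q_{n-1}$, $A=A(q)$ and $W_n=m_n+A\xi_{n-1}+\xi_n$. Then $m_n=O(\sigma)$, $B_n=O(\sigma^2)$, and*
$$w_n-q=W_n+O(\sigma\delta),\qquad \mathbb E[W_nW_n^\top\mid\mathcal F_n]=2\sigma^2I+B_n, \tag{11}$$
$$\mathbb E[B_{n+1}\mid\mathcal F_n]=AB_nA+O(\sigma^2\delta). \tag{12}$$

*Proof.* Write $H=H(q)$. By Lemma B.2, replacing $q$ by $q_{n-2}$ or $q_n$ changes $q$, $H$ and $A$ by $O(\sigma\delta)$. The matrix $H(q_{n-2})$ has rank $M$ and is independent of $\xi_{n-2}$. Hence $m_n=O(\sigma)$ and $B_n=O(\sigma^2)$.

Apply (9) and Lemma B.3 with $\varphi=f_i$ at time $n-1$, and move the base point from $q_{n-2}$ to $q$. This gives
$$\Delta z_{n-1}=-\eta H(\nu_{n-1}+\xi_{n-1}+\xi_{n-2})+O(\sigma\delta).$$
Consequently,
$$z_n-q=m_n+(A-I)\xi_{n-1}+O(\sigma\delta). \tag{13}$$
Adding $\zeta_n$ proves the first part of (11). The second part is the identity $m_nm_n^\top+\sigma^2(A^2+I)=2\sigma^2I+B_n$.

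Since $\nu_n=z_n-q+O(\sigma\delta)$, equation (13) also gives
$$m_{n+1}=Am_n-(I-A^2)\xi_{n-1}+O(\sigma\delta).$$
Both leading terms are $O(\sigma)$, because $I-A^2$ has rank $M$. Thus
$$\mathbb E[m_{n+1}m_{n+1}^\top\mid\mathcal F_n]=Am_nm_n^\top A+\sigma^2(I-A^2)^2+O(\sigma^2\delta).$$
Subtracting $\sigma^2(I-A^2)$ proves (12). ∎

### B.3 Proof of the Main Result

**The mean step.** For $q\in\bar\Gamma$ and a matrix $B$, define
$$\Lambda_q(B)=\sum_{i=1}^M\nabla^2F_i(q)\big[g(q),\,B\nabla F_i(q)\big].$$
Then $|\Lambda_q(B)|\le C\|g(q)\|\|B\|$ and $\Lambda_q(I)=\frac12\|g(q)\|^2$.

Fix $q=q_{n-1}$ and $g=g(q)$. We have
$$\langle g,\nabla L(w_n)\rangle=\sum_i\partial_gf_i(w_n)\,f_i(w_n).$$
The smoothed versions of both factors vanish at $q$, since $F(q)=0$ and $\bar J(q)g=0$. Lemmas B.3 and B.4 therefore give
$$
\begin{aligned}
f_i(w_n)&=\langle\nabla F_i(q),W_n\rangle+O(\sigma\delta),\\
\partial_gf_i(w_n)&=\nabla^2F_i(q)[g,W_n]+\|g\|\big(R_i+O(\sigma\delta)\big).
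\end{aligned}
$$
The leading terms are $O(\sigma)$ and $\|g\|O(\sigma)$ respectively. The remainder $R_i=O(\sigma)$ is conditionally orthogonal to $W_n$. Multiplying and using (11), we obtain
$$\mathbb E[\langle g,\nabla L(w_n)\rangle\mid\mathcal F_n]=\sigma^2\|g\|^2+\Lambda_q(B_n)+\|g\|O(\sigma^2\delta). \tag{14}$$

By (7) and Lemma B.2,
$$
\begin{aligned}
S_F(q_{n+1})-S_F(q_n)&=\langle g,\Delta q_n\rangle+O(\sigma^2\delta^2)\\
&=\langle g,\Delta z_n\rangle+\|g\|O(\sigma^2\delta)+O(\sigma^2\delta^2).
\end{aligned} \tag{15}
$$
Here we used that $g(q_n)-g$ and $P(q_n)-P(q)$ are $O(\sigma\delta)$.

**Removing the fast variable.** The matrix $\hat A(q)=A(q)-P(q)$ has norm at most $1-\eta\mu/2$. Define
$$K_q(B)=\sum_{j\ge0}\Lambda_q\big(\hat A(q)^jB\hat A(q)^j\big).$$
Termwise bounds give
$$|K_q(B)|\le C\|g(q)\|\|B\|,\qquad |K_q(B)-K_{q'}(B)|\le C\|q-q'\|\|B\|.$$
Since $B_n$ is supported on the normal space, $AB_nA=\hat AB_n\hat A$. Hence $K_q(AB_nA)-K_q(B_n)=-\Lambda_q(B_n)$, and (12) gives
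$$\mathbb E[K_{q_n}(B_{n+1})\mid\mathcal F_n]-K_q(B_n)=-\Lambda_q(B_n)+\|g\|O(\sigma^2\delta)+O(\sigma^3\delta). \tag{16}$$

Set $\Phi_n=S_F(q_n)-\eta K_{q_{n-1}}(B_n)$. When we combine (14)–(16), the terms $\Lambda_q(B_n)$ cancel. Young's inequality and $\sigma\le\delta$ then give
$$\mathbb E\,\Delta\Phi_n\le-\tfrac12\eta\sigma^2\,\mathbb E\|g(q_{n-1})\|^2+C\sigma^2\delta^2. \tag{17}$$

**Conclusion.** The point $q_n$ is within $C\delta$ of $\Gamma$, so (5) gives
$$\operatorname{err}(z_n)\le\|g(q_n)\|+\|\nu_n\|+C\delta.$$
Sum (17), using $|\mathbb E\Phi_n|\le C$. The initial $O(\log(1/\sigma))$ iterates have bounded error. We obtain
$$\frac1N\sum_{n<N}\mathbb E\operatorname{err}(z_n)^2\le C\Big(\frac1{N\sigma^2}+\delta^2\Big).$$

Take $N=\lceil(\sigma\delta)^{-2}\rceil$, so that the right side is at most $C\delta^2$. The choice of $\sigma$ in the theorem gives $c\epsilon\le\delta\le2\sqrt c\,\epsilon$, and hence the stated bound on $N$.

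For small $c$, Markov's inequality shows that the chosen iterate is $\epsilon$-flat with probability at least $0.95$. Since $N\le2\sigma^{-4}$, inequality (4) gives $\max_{n\le N}\|\zeta_n\|\le\rho$ with probability at least $0.95$. On that event the modified and original methods coincide. ∎

## C Proofs of Theorems 3.1 and 3.2

All constants here are absolute, and $\epsilon$ is small. We write $w_n=(x_n,y_n,v_{1,n},v_{2,n})$. Superscripts denote the corresponding components of $z_n$ and $\zeta_n$.

### C.1 Auxiliary Lemmata

**Lemma C.1.** *Both losses in (3), and all their rotations, satisfy Assumption 2.1 with $M=2$, $\kappa=1$, $\mu_0=2b$ and an absolute $\beta_0$.*

*Proof.* We have $h_1\in[\frac12,\frac45]$, $h_2\in[2b,4b]$ and $\|\nabla h_i\|\le4b$. The derivatives of $h_i$ up to order four are bounded in operator norm, uniformly in $d$ and $\epsilon$. Moreover,
$$\|J\|^2\le\sum_i\Big(h_i+\frac{9\|\nabla h_i\|^2}{4h_i}\Big)\le1.$$
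If $\|f\|\le2b$, then $|v_i|<2$, so $JJ^\top\succeq\operatorname{diag}(h_1,h_2)\succeq2bI$. On $\Gamma=\{v_1=v_2=0\}$, the matrix $\nabla^2f_i$ is $e_{v_i}(\nabla\sqrt{h_i})^\top$ plus its transpose. Its Frobenius norm is less than 1. ∎

**Lemma C.2 (Flat points are far away).** *Suppose $\|\zeta_n\|\le1$ for $n\le N$. Then $|v_{i,n}|\le2$ and $\|y_n\|\le2$ for $n\le N$. If the run succeeds, then $|z^x_n|\ge b/(6\epsilon)$ for some $n\le N$.*

*Proof.* While $|v_{i,n}|\le2$, the updates are
$$\Delta z_n^{v_i}=-\eta_nh_iv_{i,n},\qquad \Delta z_n^y=-\theta_ny_n,\qquad \Delta z_n^x=-\frac{\eta_n}2\sum_iv_{i,n}^2\,\partial_xh_i, \tag{18}$$
where $0\le\theta_n\le3b\eta_nv_{1,n}^2\le1$. Thus $z^{v_i}_{n+1}$ is a convex combination of $z_n^{v_i}$ and $-\zeta_n^{v_i}$, and likewise for $y$. By induction, $|z_n^{v_i}|\le1$ and $\|z_n^y\|\le1$.

On $\Gamma$,
$$S=\tfrac34+3b+b(2+s(x))\psi(y)-b\tanh(4\epsilon x/b).$$
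A minimum that witnesses success has $\|y\|\le3$, and there $\|\nabla_yS\|\ge b\|y\|/50$. Hence $\|y\|\le50\epsilon/b$, which gives $|bs'\psi|<\epsilon$. The condition $|\partial_xS|\le\epsilon$ now forces $\operatorname{sech}^2(4\epsilon x/b)<\frac12$, and so $|x|>b/(5\epsilon)$. This minimum is within distance 2 of $z_n$. ∎

**Ridges.** Put $\gamma=b/20$. We say that $x$ is *on a ridge* if it is within 10 of $20\pi\mathbb Z$. There $\gamma\le bs'(x)\le2\gamma$. Consequently, on a ridge,
$$\partial_x(h_1+h_2)\ge\gamma\psi(y)-4\epsilon, \tag{19}$$
and when $\iota=1$,
$$\partial_xh_1\ge\gamma/2,\qquad \partial_xh_2\ge-2\gamma. \tag{20}$$
The same inequalities hold with $-\partial_x$ in place of $\partial_x$ when $x$ is within 10 of $10\pi+20\pi\mathbb Z$. We only treat travel in the positive direction, since the negative direction is identical.

### C.2 Proof of Theorem 3.1

**The noise barely sees the sharp direction.** Draw $Q$ from the Haar measure, independently of the noise. Work in the coordinates of $L_0$. Each nonzero difference $\zeta_n-\zeta_m$ then has a uniformly distributed direction.

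A given coordinate of a uniform unit vector exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. Take $t^2=18(\log d)/d$, which is at most $\frac14$. Apply this bound to the coordinates $x,v_1,v_2$ and to all pairs $m,n\le N$. Since $N\le d^4$, with probability at least $1-6/d$,
$$|\zeta_n^{v_1}-\zeta_m^{v_1}|\le\omega\|\zeta_n^y-\zeta_m^y\|\quad\text{for all }m,n\le N,\qquad \omega:=2t\le1. \tag{21}$$
We show that (21) excludes success for every sequence of step sizes. Fubini's theorem then supplies a fixed $Q$.

**An energy inequality.** Assume (21) and $\max_{n\le N}\|\zeta_n\|\le1$. Write $v_n=v_{1,n}$. Following McShane (1934), define
$$G(y)=\min_{m\le N}\big(\zeta_m^{v_1}+\omega\|y-\zeta_m^y\|\big).$$
This function is $\omega$-Lipschitz, and (21) gives $G(\zeta_n^y)=\zeta_n^{v_1}$. Put $p_n=z_n^{v_1}+G(-z_n^y)$. Then
$$|v_n-p_n|=|G(\zeta_n^y)-G(-z_n^y)|\le\omega\|y_n\|,$$
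and in particular $|p_n|\le4$.

By (18), $p_{n+1}=p_n-a_nv_n+r_n$, where
$$a_n=\eta_nh_1\in[\eta_n/2,\eta_n],\qquad |r_n|\le\omega\theta_n\|y_n\|\le6b\eta_nv_n^2.$$
Since $a_n\le1$,
$$(p_n-a_nv_n)^2-p_n^2\le-a_nv_n^2+2a_n\omega|v_n|\|y_n\|.$$
The remainder adds $r_n(2p_{n+1}-r_n)\le8|r_n|\le\eta_nv_n^2/4$ to the square. Therefore
$$p_{n+1}^2-p_n^2\le\eta_n\big(-\tfrac14v_n^2+2\omega|v_n|\|y_n\|\big). \tag{22}$$

**A speed limit on each ridge.** Define $X_n=z_n^x+8\epsilon p_n^2$. For small $\epsilon$ we have $0\le X_0\le1$, $|X_n-x_n|\le2$ and $|\Delta X_n|\le1$. Let
$$I_j=[20\pi j-8,\ 20\pi j+8],\qquad j\ge1.$$
If $X_n\in I_j$, then $x_n$ is on a ridge. For $L_0$ the curvature $h_2$ is constant, and $\psi(y_n)\ge\|y_n\|^2/5$. Hence (18) and (19) give
$$\Delta z_n^x\le\eta_nv_n^2\big(2\epsilon-\tfrac\gamma{10}\|y_n\|^2\big).$$
Adding $8\epsilon$ times (22) cancels the term $2\epsilon v_n^2$. Maximizing over $|v_n|\|y_n\|$, we find
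$$\Delta X_n\le\eta_n\Big(16\epsilon\omega|v_n|\|y_n\|-\frac\gamma{10}v_n^2\|y_n\|^2\Big)\le\frac{640}\gamma\,\epsilon^2\omega^2. \tag{23}$$

By Lemma C.2, success requires crossing at least $c/\epsilon$ of the disjoint intervals $I_j$. In each crossing, the steps that start inside $I_j$ must raise $X$ by at least 15. By (23),
$$N\ge\frac{c}{\epsilon^3\omega^2}=\frac{c\,d}{72\,\epsilon^3\log d}.$$
This contradicts the hypothesis when the constant in the theorem is small enough. ∎

### C.3 Proof of Theorem 3.2

**Truncation.** Replace each of $\xi_n^x,\xi_n^{v_1},\xi_n^{v_2}$ by zero when its absolute value exceeds 1. This does not change a successful run. The truncated coordinates remain independent and symmetric, with variance $\tau_n^2\in[c\sigma_n^2,\sigma_n^2]$.

Write $p_i=z_n^{v_i}$ and $p=(p_1,p_2)$. As in Lemma C.2, $|p_i|\le1$, so (18) always applies. We drop the time index where possible, and $\mathbb E_n$ denotes expectation given $\xi_0,\dots,\xi_{n-1}$.

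The next value of $p_i$ is $p_i'=(1-\eta h_i)p_i-\eta h_i\xi^{v_i}$. By convexity,
$$(p_i')^8\le(1-2b\eta)p_i^8+\eta(\xi^{v_i})^8.$$
Induction gives $\mathbb Ep_i^8\le Cd^{-4}$. Since $d\ge1/\epsilon$, the variable $Y=\|p\|^2+\sigma^2$ satisfies
$$\mathbb EY^4\le Cd^{-4}\le C\epsilon^3/d. \tag{24}$$

**Drift on a ridge.** Given the past, $(x_n,y_n)$ is independent of $(\xi_n^{v_1},\xi_n^{v_2})$. Hence
$$
\begin{aligned}
\mathbb E_n\Delta z^x&=-\frac\eta2\sum_i(p_i^2+\tau^2)\,\mathbb E_n\partial_xh_i,\\
\mathbb E_n\Delta(p_i^2)&=-\eta p_i^2\,\mathbb E_n[h_i(2-\eta h_i)]+\eta^2\tau^2\,\mathbb E_nh_i^2 .
\end{aligned}
$$
Now set
$$X=z^x-\frac\gamma{16}p_1^2+\frac\gamma bp_2^2 .$$
Again $|X_n-x_n|\le2$, so $x_n$ is on a ridge whenever $X_n\in I_j$. In that case (19), (20) and the ranges of $h_1,h_2$ give
$$\mathbb E_n\Delta X\le-\frac\gamma8\eta p_1^2-\gamma\eta p_2^2-\gamma\Big(\frac1{64}-16b\Big)\eta^2\tau^2+\eta\tau^2\Big(2\epsilon-\frac\gamma2\mathbb E_n\psi(y_n)\Big). \tag{25}$$

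At least one of $\|z^y\pm\xi^y\|$ is at least $\|\xi^y\|$. By symmetry and $d\sigma^2\le1$,
$$\mathbb E_n\psi(y_n)\ge\tfrac12\mathbb E\psi(\xi^y)\ge cd\sigma^2.$$
Consider the last term of (25) plus half of the third term. This sum is positive only if $\eta\le C\epsilon$ and $d\sigma^2\le C\epsilon$, and in that case it is at most $C\epsilon^3/d$. With $U=\eta\|p\|^2+\eta^2\sigma^2$, we conclude that
$$\mathbb E_n\Delta X\le-cU+C\epsilon^3/d\qquad\text{whenever }X_n\in\textstyle\bigcup_jI_j. \tag{26}$$

At every step, $|\Delta X|\le C\eta\big(\|p\|^2+(\xi^{v_1})^2+(\xi^{v_2})^2\big)$. Since $\eta^2Y\le U\le Y$,
$$\mathbb E_n(\Delta X)^2\le CUY,\qquad \mathbb E_n(\Delta X)^4\le CY^4. \tag{27}$$

**Counting ridges.** Define
$$\chi(t)=\max_{j\ge1}\big(8-|t-20\pi j|\big)_+,\qquad \Theta(t)=\int_{-\infty}^t\chi(r)^3\,dr.$$
The function $\Theta$ is nonnegative, vanishes at $X_0=0$, and increases by a fixed amount across each $I_j$. Since $\chi$ is 1-Lipschitz,
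$$\Theta(t+r)-\Theta(t)\le\chi(t)^3r+C\chi(t)^2r^2+Cr^4.$$
With $\chi=\chi(X_n)$, estimates (26) and (27) give
$$\mathbb E_n\Delta\Theta(X_n)\le C\epsilon^3/d+U\big(C\chi^2Y-c\chi^3\big)+CY^4\le C\epsilon^3/d+CY^4.$$
The last step maximizes over $\chi\ge0$ and uses $U\le Y$.

Let $T$ be the first time at which $z_n^x\ge b/(6\epsilon)$. Summing up to $T\wedge N$ and using (24),
$$\mathbb E\,\Theta(X_{T\wedge N})\le CN\epsilon^3/d.$$
On $\{T\le N\}$ we have $\Theta(X_T)\ge c/\epsilon$. Hence $\mathbb P(T\le N)\le CN\epsilon^4/d$. Adding the same bound for the negative direction and applying Lemma C.2 proves the theorem. ∎
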